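# A Short Proof of a Corrected Description of the Two-Agent Un-capacitated Assignment Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Murthy and Ransbotham (2017) disaggregate the Generalized Assignment Problem according to the number of jobs that each agent receives. Their concluding theorem concerns the un-capacitated case with $n$ jobs and two agents, whose cardinality limits satisfy $K_1,K_2<n\le K_1+K_2$. It states that the 2-Agent Cardinality Matching inequalities and the trivial constraints describe the integer polytope. We show that, read literally, the theorem holds only when $K_1+K_2=n$. It holds for all such $K_1,K_2$ once equations linking the cardinalities of the two agents are added, and in particular within the affine hull of the polytope. We give a short, elementary proof of this corrected statement. The proof rests on the observation that the matching inequalities combine in pairs to give equations, which split the polytope by cardinality. We also show that the companion theorem for any number of agents fails under its standing assumptions. Its inequality is not valid for the packing polytope, and it is not a facet when every job must be assigned.

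**Keywords:** Integer Programming, Generalized Assignment, Extended Formulation, Convex Hull.

## 1. Introduction

In the Generalized Assignment Problem (GAP), each of $n$ jobs must be given to one of $m$ agents at least total cost, subject to a knapsack constraint for every agent. Murthy and Ransbotham (2017), hereafter MR, study a formulation whose variables also record how many jobs each agent receives. When the knapsack constraints are dropped, agent $i$ is restricted only by a limit $K_i$ on this number. The convex hull of the resulting integer solutions is denoted $HU(d)$.

The work of MR culminates in their Theorem 14. It asserts that for $m=2$, the polytope $HU(d)$ is completely described by the trivial constraints and the *2-Agent Cardinality Matching* inequalities. This can be read in two ways. The literal reading is that the solution set of these constraints is $HU(d)$. That statement cannot be proved, because it is false whenever $K_1+K_2>n$. The other reading is that the constraints determine $HU(d)$ within its affine hull. We prove this for all $K_1,K_2<n\le K_1+K_2$, the whole range considered by MR. More precisely, we show that it suffices to add equations saying that agent 1 receives $k$ jobs exactly when agent 2 receives $n-k$.

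The argument of MR classifies the perturbations of an integer vertex of the linear programming (LP) relaxation and constructs the adjacent fractional vertices. Our proof needs no such analysis. Exchanging the two distinguished jobs in a matching inequality reverses it, so that it holds as an equation. These equations leave, for each cardinality, a cube cut by one cardinality constraint.

Section 2 reviews related work, and Section 3 states the formulation. Section 4 gives the counterexample and proves the corrected theorem. Section 5 examines the companion facet theorem, Theorem 13 of MR. Section 6 concludes.

## 2. Literature Review

Gottlieb and Rao (1990) studied facets of the standard formulation of GAP, including facets that involve several agents. MR carried this study over to the disaggregated formulation. That formulation, the matching inequalities and the term "hidden assignment" are theirs. They also observe that with two agents the cardinalities of an integer solution sum to $n$, and that the matching hyperplanes contain every integer solution. We use both observations, and verify them below.

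A journal version appeared as Murthy and Ransbotham (2019). Di Francesco et al. (2021) apply the approach to concentrator location, and Murthy (2022) studies matching inequalities on any number of agents for facility location. We have seen only the abstracts of these three papers. Our theorem references and counterexamples concern the 2017 text, whose argument is the only earlier one for the two-agent description that we know.

The last step of our proof is standard. Describing the convex hull of a union of polytopes by one scaled copy of each is the disjunctive method of Balas (1998). The closest precedent is the formulation of the parity polytope by Yannakakis (1991), which uses a scaled slice of the cube for each permitted cardinality. Our contribution is to identify the missing equations and to show that, with them, the system of MR reduces to this form. No result from these papers is assumed in the proofs.

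## 3. The Disaggregated Formulation with Two Agents

### 3.1 The Polytope

Let $N=\{1,\dots,n\}$, and let $K_1,K_2$ be integers with
$$K_1,K_2<n\le K_1+K_2 .$$
Thus the two agents can take all the jobs together, but neither can do so alone. The number of jobs given to agent 1 lies in
$$I=\{n-K_2,\dots,K_1\}\subseteq\{1,\dots,n-1\}.$$
The variable $y_{ik}$ indicates that agent $i$ receives exactly $k$ jobs, and $z_{ijk}$ indicates that, in addition, job $j$ is among them. As in Section 5.3 of MR, we keep only the cardinalities that can occur. These are $k\in I$ for agent 1, and $n-k$ with $k\in I$ for agent 2. The LP relaxation consists of the *trivial constraints*

$$\sum_i\sum_k z_{ijk}=1\qquad \forall j, \tag{1}$$
$$\sum_{j\in N} z_{ijk}=k\,y_{ik}\qquad \forall i,k, \tag{2}$$
$$Y_i:=\sum_k y_{ik}\le 1\qquad \forall i, \tag{3}$$
$$0\le z_{ijk}\le y_{ik}\qquad \forall i,j,k. \tag{4}$$

We call the 0-1 solutions *assignments*, and $HU(d)$ is their convex hull. An assignment is determined by the set $S$ of jobs given to agent 1, which may be any subset of $N$ with $|S|\in I$.

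### 3.2 The 2-Agent Cardinality Matching Inequality

Choose distinct jobs $p,q$ and an integer $k_1$ with $n-K_2<k_1\le K_1$, and put $k_2=n-k_1$. Inequality (48) of MR is

$$\sum_{k<k_1}\sum_{j\ne p}z_{1jk}+\sum_{k\ge k_1}\sum_{j\ne q}z_{1jk}+\sum_{k\le k_2}\sum_{j\ne q}z_{2jk}+\sum_{k>k_2}\sum_{j\ne p}z_{2jk}\;\le\;\sum_{i}\sum_k (k-1)y_{ik}+1. \tag{5}$$

The choice $k_2=n-k_1$ is the one used in their proof. Their general construction also allows $k_2<n-k_1$, but (5) is then invalid: an assignment with $|S|=k_1$, $p\in S$ and $q\notin S$ has left side $n$ and right side $n-1$.

For $j\in N$ and $k\in I$, write
$$w_{jk}=z_{1jk}+z_{2,j,n-k}.$$
Subtracting (5) from the sum of all the equations (2) leaves only the variables that (5) omits, which are the *hidden* assignments. Hence, given (2), inequality (5) is equivalent to

$$\sum_{k<k_1}w_{pk}+\sum_{k\ge k_1}w_{qk}\;\ge\;Y_1+Y_2-1. \tag{6}$$

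Let $P$ be the set of points satisfying (1)–(4) and all the inequalities (5). The literal reading of Theorem 14 of MR is that $P=HU(d)$.

## 4. Complete Description of $HU(d)$ when $m=2$

### 4.1 The Missing Equations

**Proposition 1.** If $K_1,K_2<n<K_1+K_2$, then $P\ne HU(d)$.

**Proof:** For $i=1,2$ and all $j\in N$, set
$$y_{iK_i}=\frac{n}{K_1+K_2},\qquad z_{ijK_i}=\frac{K_i}{K_1+K_2},$$
and set all other variables to zero. Constraints (1)–(4) hold by substitution. Since $w_{jk}$ does not depend on $j$, the left side of (6) equals 1 by (1). The right side is at most 1, so the point lies in $P$. However, it has $Y_1<1$, while every assignment has $Y_1=1$. □

Turning (3) into equations does not remove the difficulty.

**Example 1.** Let $n=10$ and $K_1=K_2=6$, which also meets the assumption $K_i\le n-4$ made in Section 5.2 of MR. Take as the non-zero variables
$$y_{1,4}=y_{1,6}=0.5,\quad y_{2,5}=1,\qquad z_{1,j,4}=0.2,\quad z_{1,j,6}=0.3,\quad z_{2,j,5}=0.5\quad\forall j.$$
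Then (1)–(4) hold, $Y_1=Y_2=1$, and both sides of every inequality (5) equal 9. The point is not in $HU(d)$, because every assignment has $y_{1,5}=y_{2,5}$.

What is missing are the *linking equations*

$$y_{1k}=y_{2,n-k}\qquad\forall k\in I. \tag{7}$$

The perturbations considered by MR always change these two variables by the same amount. Their argument therefore takes (7) for granted, although their system does not imply it.

### 4.2 The Corrected Theorem

**Theorem 2.** Let $m=2$ and $K_1,K_2<n\le K_1+K_2$. The following three sets are equal:

a) the polytope $HU(d)$;

b) the set $P'$ defined by the trivial constraints (1)–(4), the matching inequalities (5) and the linking equations (7);

c) the set $Q$ defined by (2), $z\ge0$, $Y_1=1$ and
$$w_{jk}=y_{1k}=y_{2,n-k}\qquad\forall j\in N,\ k\in I. \tag{8}$$

**Proof:** We show that $HU(d)\subseteq P'\subseteq Q\subseteq HU(d)$. Whenever (7) holds, write $\lambda_k=y_{1k}=y_{2,n-k}$.

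*i) $HU(d)\subseteq P'$.* In the assignment given by $S$, each of $w_{jk}$, $y_{1k}$ and $y_{2,n-k}$ is 1 if $k=|S|$, and 0 otherwise. So (7) holds, and both sides of (6) equal 1.

*ii) $P'\subseteq Q$.* By (2) and (7),
$$\sum_{j\in N}w_{jk}=k\lambda_k+(n-k)\lambda_k=n\lambda_k. \tag{9}$$
Summing over $k$ and using (1) gives $\sum_k\lambda_k=1$, that is, $Y_1=Y_2=1$. The right side of (6) is therefore 1, which equals $\sum_k w_{qk}$ by (1). Thus (6) reads
$$\sum_{k<k_1}w_{pk}\;\ge\;\sum_{k<k_1}w_{qk}.$$
Exchanging $p$ and $q$ shows that equality holds. The sequences $(w_{pk})_{k\in I}$ and $(w_{qk})_{k\in I}$ thus have the same proper initial sums and, by (1), the same total. Hence they coincide. So $w_{jk}$ does not depend on $j$, and (9) gives $w_{jk}=\lambda_k$, which is (8).

*iii) $Q\subseteq HU(d)$.* Let $\Delta_k=\{x\in[0,1]^n:\sum_jx_j=k\}$. A point of $\Delta_k$ with a fractional coordinate has at least two, since $k$ is an integer. Changing these two by $\pm(\varepsilon,-\varepsilon)$ shows that the point is not a vertex. Hence $\Delta_k$ is the convex hull of the incidence vectors $\chi^S$ with $|S|=k$.

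Now take a point of $Q$. It has $\lambda_k\ge0$ and $\sum_k\lambda_k=1$. If $\lambda_k=0$, then (8) and $z\ge0$ give $z_{1jk}=z_{2,j,n-k}=0$ for all $j$. If $\lambda_k>0$, then $(z_{1jk}/\lambda_k)_{j\in N}$ lies in $\Delta_k$ by (2), (8) and $z\ge0$, so it is a convex combination $\sum_{|S|=k}\mu_S\chi^S$. For each such $k$ and $S$, give the assignment $S$ the weight $\lambda_k\mu_S$. These weights sum to 1, and the resulting combination has the required coordinates $y_{1k}$ and $z_{1jk}$. The remaining coordinates agree as well, because (8) holds at both points and determines them. □

The theorem settles both readings of the original statement, and it also identifies the facets.

**Corollary 3.** Under the assumptions of Theorem 2, let $r=|I|=K_1+K_2-n+1$.

a) $HU(d)$ is the intersection of $P$ with the affine hull of $HU(d)$.

b) $P=HU(d)$ if and only if $K_1+K_2=n$.

c) $HU(d)$ has dimension $rn-1$. If $K_1,K_2\le n-2$, it has exactly $2rn$ facets, one for each inequality $z_{ijk}\ge0$.

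**Proof:** a) The equations (7) hold on $HU(d)$, and hence on its affine hull. The intersection therefore lies between $HU(d)$ and $P'$, which are equal.

b) Necessity is Proposition 1. If $K_1+K_2=n$, then $I=\{K_1\}$, and (1) and (2) give $K_1y_{1K_1}+K_2y_{2K_2}=n$. By (3), both variables equal 1. So (7) holds, and $P=P'$.

c) The equations defining $Q$ express all variables in terms of the $rn$ variables $z_{1jk}$, and leave the single condition $\sum_{j,k}z_{1jk}/k=1$. They thus define an affine space of dimension $rn-1$, in which $HU(d)$ is cut out by $z\ge0$. At the average of all assignments every $z$ variable is positive, so $HU(d)$ has the dimension of this space. If $K_1,K_2\le n-2$, then $2\le k\le n-2$ for all $k\in I$. The average of the assignments in which one given $z$ variable vanishes then has every other $z$ variable positive. Hence each of the $2rn$ inequalities defines its own facet. □

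## 5. The Matching Inequality for Any Number of Agents

Theorem 13 of MR is not needed for Theorem 2. We treat it here because it is their other principal claim about the matching inequality, and it also fails.

Let $m\ge2$, and let agent $i$ have cardinalities $1,\dots,K_i$, where $K_i\le n-4$ as in MR. Define $HU(d)$ from (1)–(4) as before. The *packing polytope* $HU(d)^{\le}$ is defined in the same way, with "$\le$" in (1). Choose four distinct jobs $q_1,\dots,q_4$ and integers $k_1,k_2$ with

$$n+1-K_2\le k_1\le K_1,\qquad n-K_1\le k_2<K_2,\qquad k_1+k_2\le n. \tag{10}$$

These are the conditions of Proposition 10 of MR, together with the bounds $k_1\le K_1$ and $k_2<K_2$ implicit in their summation ranges. They imply $K_1+K_2>n$, and so $n\ge9$. The variable $z_{ijk}$ is *hidden* in the following cases.

| Job $j$ | Agent 1 | Agent 2 | Other agents |
|---|---|---|---|
| $q_1$ | $k<k_1$ | $k>k_2$ | all $k$ |
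| $q_2$ | $k\ge k_1$ | $k\le k_2$ | all $k$ |
| $q_3$ | $k<k_1$ | $k\le k_2$ | all $k$ |
| $q_4$ | $k_1\le k<K_1$ | $k_2<k<K_2$ | $k<n-k_1-k_2$ |

Let $h(z)$ be the sum of the hidden variables. The subtraction that produced (6) turns inequality (41) of MR into

$$h(z)\ge Y_1+Y_2-1. \tag{11}$$

Their Theorem 13 states that this inequality is a facet of $HU(d)^{\le}$.

**Proposition 4.** Let $m\ge2$, let $K_i\le n-4$ for all $i$, and assume (10). Then (11) is not valid for $HU(d)^{\le}$, and it does not define a facet of $HU(d)$.

**Proof:** Give agents 1 and 2 one job each from outside $\{q_1,\dots,q_4\}$, and leave the other jobs unassigned. This point of $HU(d)^{\le}$ has $h(z)=0$ and $Y_1=Y_2=1$, so it violates (11).

For the second claim, let $F_i$, for $i=1,2$, be the face of $HU(d)$ on which $z_{i,q_3,K_i}=y_{iK_i}$. Consider an assignment of all jobs that satisfies (11) with equality, so that $h(z)\le1$. Suppose that agent 1 receives $K_1$ jobs. Then agent 2 receives at most $n-K_1\le k_2$ jobs, so $q_2$ is hidden wherever it goes. Job $q_3$ cannot also be hidden, so by the table it goes to agent 1. Likewise, if agent 2 receives $K_2$ jobs, then agent 1 receives fewer than $k_1$, job $q_1$ is hidden, and $q_3$ goes to agent 2. Every such assignment therefore lies in $F_1\cap F_2$.

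Now give $K_1$ jobs to agent 1, and give the other $n-K_1<K_2$ jobs, including $q_3$, to agent 2. This assignment lies in $F_2$ but not in $F_1$. Reversing the roles of the agents gives an assignment outside $F_2$. Hence
$$F_1\cap F_2\subsetneq F_2\subsetneq HU(d)$$
is a strict chain of faces, and $F_1\cap F_2$ contains no facet. □

## 6. Concluding Remarks and Future Research Possibilities

For two agents with $K_1,K_2<n\le K_1+K_2$, the system of MR describes $HU(d)$ once the linking equations are added. Without them, it does so only when $K_1+K_2=n$. The matching inequalities are not facets of this polytope. Their role is to enforce the equations (8), and these can be imposed directly using $O(n^2)$ constraints.

The proof uses the fact that the cardinality of one agent determines that of the other. This is lost when there is a third agent or when jobs may remain unassigned, and we give no complete description in those cases. In view of Proposition 4, a natural next step is to find the facets that should take the place of (11).
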